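# Orthogonal Moment Conditions with High-Dimensional Data: A Short Proof of the Uniform Functional Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Chernozhukov, Fernández-Val and Hansen studied estimators of a continuum of parameters built from Neyman orthogonal moment conditions and machine-learned nuisance functions. They showed that these estimators are asymptotically linear and Gaussian, uniformly over data-generating processes. We give a short, self-contained proof of their theorem under somewhat weaker conditions. The proof rests on a single inequality, obtained from one symmetrization and one finite net. It needs no preliminary rate of convergence and no chaining of empirical processes. The same tools give their limit theorem for treatment effects and the validity of their multiplier bootstrap.

*Keywords:* Neyman orthogonality, treatment effects, inference after model selection, offset inequality, uniform Donsker theorem.

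## 1. Introduction

Empirical researchers often have more candidate controls than they can include in a regression, and they let a regularized method choose among them. The fitted functions then converge slowly and range over classes that grow with the sample size. Inference on a causal parameter has to survive both features. For distributional and quantile effects, it has to do so for a continuum of parameters at once.

Belloni, Chernozhukov, Fernández-Val and Hansen (2017), henceforth BCFH, showed that orthogonal moment conditions make this possible. Their main general result, Theorem 5.1, is a functional central limit theorem that holds uniformly in the law $P$ of the data. Their Theorem 4.1 is its counterpart for program evaluation.

Their proof first derives a preliminary rate for the estimator. It then bounds an empirical process on a neighborhood of that size. Both steps use the maximal inequality of Chernozhukov, Chetverikov and Kato (2014), which rests on chaining, contraction, the Hoffmann-Jørgensen inequality and a moment inequality for suprema. The Gaussian limit comes separately, from a Donsker theorem for triangular arrays and a subsequence argument.

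The *first contribution* of this paper is a proof that replaces this apparatus with an inequality of the form

$$
|(\mathbb P_n-P)f|\le 2\lambda Pf^2+R\quad\text{for all }f\text{ in a class},\qquad \mathrm ER\lesssim \frac{v}{n\lambda}. \tag{1.1}
$$

Here $v$ is the entropy of the class at the single scale $1/n$. Since (1.1) adapts to each $f$, we need not know in advance how close the estimator is to the truth. For the difference between the estimated and true scores, $\lambda Pf^2$ is a vanishing multiple of the estimation error plus a negligible term, and so it can be absorbed.

The same inequality reduces the limiting score process to a finite net, where Lindeberg's method applies. Chaining appears only in the few lines that construct the Gaussian limit. The bounds depend on $P$ only through the constants in the assumptions, so uniformity requires no further argument.

The *second contribution* is a by-product: several hypotheses of BCFH can be removed or weakened. Comments 2.1 and 3.1 give the details.

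### Links to the literature

The closest later proofs that we know of keep the localization strategy. Belloni, Chernozhukov, Chetverikov and Wei (2018) use it for many functional parameters, and Chen and Chiang (2026) use it under multiway dependence. Cross-fitting (Chernozhukov et al., 2018) and algorithmic stability (Chen, Syrgkanis and Austern, 2022) avoid entropy conditions on the nuisance estimator, but they change the estimator or the hypotheses.

Our ingredients are known, and the simplification comes from how they are combined. Inequality (1.1) is a truncated version of the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Its antecedents include Pollard (1995) and Lee, Bartlett and Williamson (1996). The exponent $1-1/q$ produced by truncation is known for finite maxima; see Kuchibhotla and Patra (2022) and Basu and Kuchibhotla (2025).

The absorption argument goes back to Huber (1967) and Pakes and Pollard (1989); see also Chen, Linton and Van Keilegom (2003). We take the Taylor bounds and the comparison point $\bar\theta_u$ from BCFH. Gaussian approximation on a growing net was used by Dudley and Philipp (1983) and Massart (1986). The replacement argument is due to Lindeberg (1922), and the construction of the limit to Dudley (1967).

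### Plan of the Paper

Section 2 states the result for treatment effects, and Section 3 states the main theorem. Appendix A fixes notation. Appendices B–D contain the entire proof of the main theorem. Appendices E and F treat the treatment effects estimator and the bootstrap. We do not revisit the results of BCFH on the delta method or on Lasso.

## 2. The Treatment Effects Setting

Throughout, $c>0$ and $C\ge1$ are constants, and $\delta_n$ and $\Delta_n$ are positive sequences tending to zero. None of them depends on $P$. Assumptions hold for all $n\ge n_0$ and all $P$ in a set $\mathcal P_n$. We say that a class $\mathcal F$ with envelope $F$ has *type* $(s,a)$ if

$$
\log N(\epsilon\|F\|_{Q,2},\mathcal F,\|\cdot\|_{Q,2})\le s\log(a/\epsilon),\qquad 0<\epsilon\le1,
$$

for every finitely discrete probability measure $Q$, where $N$ is the covering number.

### 2.1. Observables and Reduced Form Parameters

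We observe i.i.d. copies of outcomes $(Y_u)_{u\in\mathcal U}$, a binary treatment $D$, a binary instrument $Z$ and covariates $X$. The index set carries a semimetric $d_{\mathcal U}$. For $V$ in

$$
\mathcal V_u=\{Y_u,\ (1-D)Y_u,\ 1-D,\ DY_u,\ D\},
$$

let $g_V(z,x)=\mathrm E[V\mid Z=z,X=x]$, and let $m_Z(z,x)=P(Z=z\mid X=x)$. The doubly robust score (Robins and Rotnitzky, 1995; Hahn, 1998) is

$$
\chi_{V,z}(g,m)=\frac{1(Z=z)\{V-g(z,X)\}}{m(z,X)}+g(z,X).
$$

Let $\chi_u$ stack $\chi_{V,0}(g_V,m_Z)$, $\chi_{V,1}(g_V,m_Z)$ and $V$ over $V\in\mathcal V_u$. The reduced form parameter is $\rho_u=P\chi_u$. Local average and quantile treatment effects are functionals of $\rho=(\rho_u)_{u\in\mathcal U}$. The estimator $\hat\rho_u$ is the sample mean of $\chi_u$, with estimates $\hat g_V$ and $\hat m_Z$ in place of $g_V$ and $m_Z$.

### 2.2. Regularity Conditions and Result

Let $b(X)\in\mathbb R^p$ be a dictionary of controls. We index the first-step regressions by their response $A$.

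- For $A=Z$, the regression function is $m_Z(1,X)$ and the regressors are $b_A=b(X)$.
- For $A=V$, the regression function is $g_V(Z,X)$ and the regressors are $b_A=((1-Z)b(X)',Zb(X)')'$.

Each regression function is estimated by $\Lambda_A(b_A'\bar\beta_A)$, and $\hat m_Z(0,\cdot)=1-\hat m_Z(1,\cdot)$. The link $\Lambda_A$ is the identity, the logistic or normal distribution function, or the complement of one of these two distribution functions.

**Assumption 2.1** (Outcomes and overlap). The class $\{Y_u:u\in\mathcal U\}$ is suitably measurable and has type $(C,e)$ with constant envelope $C$. Uniformly in $n$ and $P$, $\|Y_u-Y_{\bar u}\|_{P,2}\to0$ as $d_{\mathcal U}(u,\bar u)\to0$. Moreover, $c\le m_Z(1,X)\le1-c$.

**Assumption 2.2** (Approximate sparsity). We have $\|b(X)\|_\infty\le K_n$, $s\ge1$ and $s^2\log^2(p\vee n)\le\delta_nn$. Each regression function equals $\Lambda_A(b_A'\beta_A)+r_A$, where

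$$
\|\beta_A\|_0\le s,\qquad \|r_A\|_{P,2}\le\delta_nn^{-1/4},\qquad |r_A|\le\delta_n .
$$

With probability at least $1-\Delta_n$, for all $A$,

$$
\|\bar\beta_A\|_0\le Cs,\qquad \|b_A'(\bar\beta_A-\beta_A)\|_{\mathbb P_n,2}\le\delta_nn^{-1/4},\qquad K_n\|\bar\beta_A-\beta_A\|_1\le\delta_n .
$$

**Theorem 2.1 (Uniform Gaussian Limit for the Reduced Form).** *Under Assumptions 2.1 and 2.2, uniformly in $P\in\mathcal P_n$,*

$$
\sqrt n(\hat\rho-\rho)=(\mathbb G_n\chi_u)_{u\in\mathcal U}+o_P(1)\rightsquigarrow Z_P:=(\mathbb G_P\chi_u)_{u\in\mathcal U}\quad\text{in }\ell^\infty(\mathcal U)^{15}.
$$

*The paths of $Z_P$ are almost surely uniformly continuous. With $P$ ranging over $\bigcup_{n\ge n_0}\mathcal P_n$,*

$$
\sup_P\mathrm E\sup_u\|Z_P(u)\|<\infty,\qquad
\lim_{\epsilon\searrow0}\sup_P\mathrm E\sup_{d_{\mathcal U}(u,\bar u)\le\epsilon}\|Z_P(u)-Z_P(\bar u)\|=0. \tag{2.1}
$$

**Comment 2.1.** This contains Theorem 4.1 of BCFH. They also assume that empirical and population norms are equivalent on sparse vectors, and their sparsity condition has an extra factor $\log^2n$. Neither is needed for this conclusion.

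## 3. General Theory: Moment Condition Problems with Estimated Nuisance Functions

### 3.1. Setting

For each $u$ in a semimetric space $(\mathcal U,d_{\mathcal U})$, let $W_u$ be a random vector with subvector $Z_u$. The target is $\theta_u\in\Theta_u\subset\mathbb R^{d_\theta}$. The nuisance function $h_u$ takes its value $h_u(z)$ in a convex set $T_u(z)\subset\mathbb R^{d_t}$. The dimensions $d_\theta$ and $d_t$ are fixed.

Given a measurable moment function $\psi_u=(\psi_{uj})_{j\le d_\theta}$, write

$$
\psi_u(\theta,h)=\psi_u(W_u,\theta,h(Z_u)),\qquad \psi_u^0=\psi_u(\theta_u,h_u).
$$

For $\nu=(\theta,t)$, let $\mu_u(Z_u,\nu)=\mathrm E[\psi_u(W_u,\nu)\mid Z_u]$.

An estimator $\hat h_u$ is given, and it may use the whole sample. Set $M_u(\theta)=\mathbb P_n\psi_u(\theta,\hat h_u)$. We consider any $\hat\theta_u\in\Theta_u$ such that

$$
\|M_u(\hat\theta_u)\|\le\inf_{\theta\in\Theta_u}\|M_u(\theta)\|+\epsilon_n,\qquad \epsilon_n=o(n^{-1/2}). \tag{3.1}
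$$

### 3.2. The Neyman Orthogonality Condition

The moment function is orthogonal with respect to a set $\mathcal H_{un}$ of nuisance values if

$$
\mathrm E\big[\partial_t\mu_u(Z_u,\theta_u,h_u(Z_u))\{h(Z_u)-h_u(Z_u)\}\big]=0\quad\text{for all }h\in\mathcal H_{un}. \tag{3.2}
$$

### 3.3. Regularity Conditions and Results

Below, $u$ ranges over $\mathcal U$, and $\nu,\bar\nu$ range over $\Theta_u\times T_u(Z_u)$. The constants $q\ge4$, $\alpha\in[1,2]$ and $\alpha_1,\alpha_2>0$ are fixed.

**Assumption 3.1** (Identification and orthogonality).

(i) $P\psi_u^0=0$, and $\Theta_u$ contains the ball of radius $c$ about $\theta_u$.

(ii) Almost surely, $\mu_u(Z_u,\cdot)$ is twice continuously differentiable.

(iii) Condition (3.2) holds for the sets $\mathcal H_{un}$ of Assumption 3.3.

(iv) The matrix $J_u=\partial_\theta P\psi_u(\theta,h_u)|_{\theta=\theta_u}$ has singular values in $[c,C]$, and $\|P\psi_u(\theta,h_u)\|\ge\frac12(\|J_u(\theta-\theta_u)\|\wedge c)$ on $\Theta_u$.

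**Assumption 3.2** (Moments and smoothness). The envelope $F_0=\sup_{u,j,\nu}|\psi_{uj}(W_u,\nu)|$ is measurable, and $\|F_0\|_{P,q}\le C$. With this envelope, $\mathcal F_0=\{\psi^0_{uj}:u\in\mathcal U,\ j\le d_\theta\}$ is suitably measurable and has type $(C,e)$. In addition:

(a) $\mathrm E[\|\psi_u(W_u,\nu)-\psi_u(W_u,\bar\nu)\|^2\mid Z_u]\le C\|\nu-\bar\nu\|^\alpha$ almost surely;

(b) $P\|\psi_u^0-\psi_{\bar u}^0\|^2\le Cd_{\mathcal U}(u,\bar u)^{\alpha_1}$ and $\|J_u-J_{\bar u}\|\le Cd_{\mathcal U}(u,\bar u)^{\alpha_2}$;

(c) $\mathrm E\sup_{u,\nu}\|\partial_\nu\mu_u(Z_u,\nu)\|^2\le C$;

(d) almost surely, the second derivatives of $\mu_u(Z_u,\cdot)$ are bounded by $C$.

**Assumption 3.3** (Nuisance estimators). With probability at least $1-\Delta_n$, $\hat h_u\in\mathcal H_{un}$ for all $u$. Here $\mathcal H_{un}$ is a nonrandom set of measurable maps $h$ with $h(z)\in T_u(z)$ and $\max_{m\le d_t}\|h_m-h_{um}\|_{P,2}\le\tau_n$. The class

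$$
\mathcal F_1=\{\psi_{uj}(\theta,h):u\in\mathcal U,\ j\le d_\theta,\ \theta\in\Theta_u,\ h\in\mathcal H_{un}\}
$$

is suitably measurable and has type $(s_n,a_n)$ with an envelope $F_1\le F_0$, where $s_n\ge1$ and $a_n\ge n\vee e$. With $v_n=s_n\log a_n$,

$$
\sqrt n\,\tau_n^2\le\delta_n,\qquad \tau_n^{\alpha/2}v_n^{1/2}+v_n^{1-1/q}n^{1/q-1/2}\le\delta_n. \tag{3.3}
$$

**Theorem 3.1 (Uniform Functional Central Limit Theorem).** *Suppose that Assumptions 3.1–3.3 and (3.1) hold, and let $\bar\psi_u=-J_u^{-1}\psi_u^0$. Then, in $\ell^\infty(\mathcal U)^{d_\theta}$ and uniformly in $P\in\mathcal P_n$,*

$$
\sqrt n(\hat\theta_u-\theta_u)_{u\in\mathcal U}=(\mathbb G_n\bar\psi_u)_{u\in\mathcal U}+o_P(1),\qquad
(\mathbb G_n\bar\psi_u)_{u\in\mathcal U}\rightsquigarrow Z_P:=(\mathbb G_P\bar\psi_u)_{u\in\mathcal U}.
$$

*The paths of $Z_P$ are almost surely uniformly continuous on $(\mathcal U,d_{\mathcal U})$, and (2.1) holds.*

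**Comment 3.1** (Relation to the original statement). Assumptions 5.1–5.3 of BCFH imply ours after a change of constants, so Theorem 3.1 contains their Theorem 5.1. They also require a compact parameter space, a polynomial bound on the covering numbers of $\mathcal U$, and

$$
\sqrt{v_n/n}+v_nn^{1/q-1}\le\tau_n .
$$

This last condition supplies their preliminary rate. Their version of (3.3) has the larger term $v_nn^{1/q-1/2}\log n$ in place of $v_n^{1-1/q}n^{1/q-1/2}$. For $q=4$, their term vanishes when $v_n=o(n^{1/4}/\log n)$, and ours when $v_n=o(n^{1/3})$.

For the bootstrap, let $(\xi_i)$ be i.i.d. multipliers, independent of the data. Their law is fixed, with $\mathrm E\xi=0$, $\mathrm E\xi^2=1$ and $\mathrm Ee^{|\xi|}<\infty$. The next result is Theorem 5.2 of BCFH.

**Corollary 3.1 (Multiplier Bootstrap).** *In the setting of Theorem 3.1, suppose that $\sup_u\|\hat J_u-J_u\|=o_P(1)$. Let*

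$$
\hat Z^*_n=\big(-\hat J_u^{-1}\sqrt n\,\mathbb P_n[\xi\psi_u(\hat\theta_u,\hat h_u)]\big)_{u\in\mathcal U}.
$$

*Then the bounded Lipschitz distance between the law of $\hat Z^*_n$ given the data and the law of $Z_P$ is $o_P(1)$, uniformly in $P\in\mathcal P_n$.*

## Appendix A. Notation

### A.1. Conventions

All observables are measurable functions of a random element $W$ with law $P$. The empirical measure of $n$ independent copies is $\mathbb P_n$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The centered Gaussian process with the covariance of $\mathbb G_n$ is $\mathbb G_P$. We write $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|z(f)|$.

The constant implicit in $\lesssim$ depends only on the constants in the assumptions. The symbols $o_P$ and $O_P$ are always uniform in $P\in\mathcal P_n$. Uniform weak convergence means that

$$
d_{BL}(X,Y)=\sup_\varphi|\mathrm E\varphi(X)-\mathrm E\varphi(Y)|
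$$

tends to zero uniformly in $P$, where $\varphi$ ranges over 1-Lipschitz maps into $[0,1]$.

We follow the measurability conventions of BCFH. "Suitably measurable" means image admissible Suslin (Dudley, 1999), which justifies Fubini's theorem for the suprema below. Outer probabilities and expectations are used where needed. As in their proofs, conditional expectations are computed from regular conditional distributions, and almost sure bounds hold outside a null set that does not depend on $u$.

### A.2. Two Facts about Covering Numbers

**(A1)** If $\mathcal F$ and $\mathcal F'$ have types $(s,a)$ and $(s',a')$ with envelopes at most $F$, then $\mathcal F-\mathcal F'$ is covered by $(an)^s(a'n)^{s'}$ balls of $L^2(Q)$-radius $\|2F\|_{Q,2}/n$. To see this, take differences of centers.

**(A2)** If $\mathcal F$ has type $(s,a)$ and $P$ is any law with $PF^2<\infty$, then $\mathcal F$ contains a $2\epsilon\|F\|_{P,2}$-net in $L^2(P)$ with at most $(a/\epsilon)^s$ points.

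Indeed, take finitely many members whose pairwise distances exceed $2\epsilon\|F\|_{P,2}$. By the law of large numbers, the same strict inequalities hold with some empirical measure $Q$ in place of $P$. There are therefore at most $(a/\epsilon)^s$ of them. A maximal such family is the required net.

## Appendix B. Key Tools I: An Offset Inequality

**Lemma B.1 (Offset Inequality).** *Let $\mathcal F$ be suitably measurable with envelope $F\in L^2(P)$, and let $v\ge1$. Suppose that, for every sample, $\mathcal F$ is covered by at most $e^v$ balls of $L^2(\mathbb P_n)$-radius $\|F\|_{\mathbb P_n,2}/n$. For $\lambda>0$, put*

$$
R=\sup_{f\in\mathcal F}\big\{|(\mathbb P_n-P)f|-2\lambda Pf^2\big\}_+ .
$$

*Then*

$$
\mathrm ER\le\frac{8v}{n\lambda}+\frac{10\|F\|_{P,2}}n+2P[F1(\lambda F>1)]. \tag{B.1}
$$

*In particular, $\mathrm ER\lesssim v/(n\lambda)$ in either of two cases: (i) $\|F\|_{P,q}\lesssim1$ and $\lambda^q\le v/n$ for some fixed $q\ge2$; (ii) $\lambda F\le1$.*

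**Proof.** Enlarge the class to $\mathcal F\cup(-\mathcal F)\cup\{0\}$. This removes the absolute value and the positive part, and it raises the covering number to at most $2e^v+1\le e^{2v}$. Next replace each $f$ by $f1(\lambda F\le1)$. This costs the last term of (B.1) and increases neither $Pf^2$ nor any distance. We may thus assume $|\lambda f|\le1$.

Set $\tilde f=f+\lambda f^2$. Then $|\tilde f|\le2|f|$, and

$$
(\mathbb P_n-P)f-2\lambda Pf^2=(\mathbb P_n-P)\tilde f-\lambda(\mathbb P_n+P)f^2 .
$$

By Jensen's inequality, the expected supremum does not decrease if we replace $P$ on the right by the empirical measure $\mathbb P_n'$ of an independent sample $(W_i')$. Exchanging $W_i$ and $W_i'$ changes the sign of $\tilde f(W_i)-\tilde f(W_i')$ and leaves $(\mathbb P_n+\mathbb P_n')f^2$ unchanged. Make these exchanges according to independent random signs $\varepsilon_i$, and split the supremum between the two samples. This gives

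$$
\mathrm ER\le\frac2n\,\mathrm E\sup_fS(f),\qquad S(f)=\sum_{i=1}^n\{\varepsilon_i\tilde f(W_i)-\lambda f(W_i)^2\}.
$$

Now fix the sample. Since $\cosh x\le e^{x^2/2}$, every $f$ with $|\lambda f|\le1$ satisfies

$$
\mathrm E_\varepsilon e^{\lambda S(f)/2}\le\exp\sum_{i=1}^n\Big\{\frac{\lambda^2\tilde f(W_i)^2}8-\frac{\lambda^2f(W_i)^2}2\Big\}\le1 .
$$

Let $\mathcal N$ be the set of centers of the cover, clipped to $[-1/\lambda,1/\lambda]$. By Jensen's inequality,

$$
\mathrm E_\varepsilon\max_{f\in\mathcal N}S(f)\le\frac2\lambda\log\sum_{f\in\mathcal N}\mathrm E_\varepsilon e^{\lambda S(f)/2}\le\frac{4v}\lambda .
$$

On that interval, each summand of $S(f)$ is 5-Lipschitz in $f(W_i)$. Passing from $\mathcal N$ to the whole class therefore adds at most $5\|F\|_{\mathbb P_n,2}$, and (B.1) follows.

In case (i), $P[F1(\lambda F>1)]\le\lambda^{q-1}PF^q\lesssim v/(n\lambda)$, and $1/n\le v/(n\lambda)$ because $\lambda\le v$. In case (ii), the last term of (B.1) vanishes and $\|F\|_{P,2}\le1/\lambda$. ∎

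## Appendix C. Key Tools II: A Uniform in $P$ Donsker Theorem

**Lemma C.1 (Gaussian Approximation).** *Let $\mathcal F$ be suitably measurable and of type $(C,e)$, with $\|F\|_{P,3}\le C$.*

*(a) $\mathbb G_P$ has a version with bounded, uniformly $L^2(P)$-continuous paths. For $0<\eta\le1$,*

$$
\mathrm E\|\mathbb G_P\|_{\mathcal F}\lesssim1,\qquad \mathrm E\sup_{\|f-g\|_{P,2}\le\eta}|\mathbb G_Pf-\mathbb G_Pg|\lesssim\sqrt\eta .
$$

*(b) In $\ell^\infty(\mathcal F)$, $d_{BL}(\mathbb G_n,\mathbb G_P)\lesssim n^{-1/(48C)}$. Consequently $\|\mathbb G_n\|_{\mathcal F}=O_P(1)$.*

**Proof.** By (A2), $\mathcal F$ contains an $\eta$-net in $L^2(P)$ with $\lesssim\eta^{-C}$ points.

*Step 1. (The limit process.)* For $j\ge0$, let $\pi_j$ map each function to a nearest point of such a $2^{-j}$-net $\mathcal N_j$. Define $\mathbb G_P$ first on the countable union of these nets, and put

$$
D_j=\max\{|\mathbb G_Pf-\mathbb G_Pg|:f\in\mathcal N_j,\ g\in\mathcal N_{j+1},\ \|f-g\|_{P,2}\le3\cdot2^{-j}\}.
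$$

The largest absolute value of $m$ centered normal variables with variances at most $\sigma^2$ has mean at most $\sigma\sqrt{2\log(2m)}$. Thus $\mathrm ED_j\lesssim2^{-j}\sqrt{j+1}\lesssim2^{-j/2}$, and $\sum_jD_j<\infty$ almost surely.

It follows that $\mathbb G_P\pi_jf$ converges uniformly in $f$. The limit is a version of $\mathbb G_Pf$, and it is bounded by $\|\mathbb G_P\|_{\mathcal N_0}+\sum_jD_j$. If $\|f-g\|_{P,2}\le2^{-j}$, passing from $f$ to $g$ through $\pi_jf$ and $\pi_{j+1}g$ gives $|\mathbb G_Pf-\mathbb G_Pg|\le2\sum_{l\ge j}D_l$. This proves (a).

*Step 2. (Reduction to a net.)* Let $\eta=n^{-1/(24C)}$, and let $\pi$ project onto an $\eta$-net $\mathcal N$ with $k\lesssim n^{1/24}$ points. By (A1), Lemma B.1 applies to $\mathcal F-\mathcal F$ with $v\lesssim\log n$. Take $\lambda=1/(\eta\sqrt n)$, so that $\lambda^3\le1/n$. Case (i) gives

$$
\mathrm E\sup_f|\mathbb G_n(f-\pi f)|\lesssim\sqrt n\,\lambda\eta^2+\frac{\log n}{\sqrt n\,\lambda}\lesssim\eta\log n. \tag{C.1}
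$$

By (a), the corresponding error for $\mathbb G_P$ is $\lesssim\sqrt\eta$.

*Step 3. (Lindeberg's method.)* For a test function $\varphi$, the map $H(x)=\varphi(x\circ\pi)$ on $\mathbb R^{\mathcal N}=\mathbb R^k$ is 1-Lipschitz with values in $[0,1]$. Let $H_\sigma(x)=\mathrm EH(x+\sigma\zeta)$, where $\zeta\sim N(0,I_k)$. Then $|H-H_\sigma|\le\sigma\sqrt k$. Differentiating the normal density shows that the third derivative of $H_\sigma$ along a vector $y$ is $\lesssim(\|y\|/\sigma)^3$ in absolute value.

On the net, $\mathbb G_n=n^{-1/2}\sum_ix_i$, where $x_i=(f(W_i)-Pf)_{f\in\mathcal N}$. Replace the $x_i$, one at a time, by independent centered normal vectors $y_i$ with the same covariance. At each replacement, the Taylor terms of $H_\sigma$ up to order two have equal expectations, and $\mathrm E\|x_i\|^3+\mathrm E\|y_i\|^3\lesssim k^{3/2}$. With $\sigma=n^{-1/8}$, the total error from smoothing and replacement is

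$$
\lesssim\sigma\sqrt k+k^{3/2}\sigma^{-3}n^{-1/2}\lesssim n^{-1/16}.
$$

Hence $d_{BL}(\mathbb G_n,\mathbb G_P)\lesssim\eta\log n+\sqrt\eta+n^{-1/16}\lesssim\sqrt\eta$. For the last claim, take $\varphi(z)=(\|z\|_{\mathcal F}-K)_+\wedge1$ with $K$ large, and use (a). ∎

## Appendix D. Proof of Theorem 3.1

*Step 0. (Preparation.)* We work on the event that $\hat h_u\in\mathcal H_{un}$ for all $u$. We write $r=\|\theta-\theta_u\|$. Every $o_P$ and $O_P$ term below is uniform in $u$ and $\theta$. Define

$$
\bar\theta_u=\theta_u-J_u^{-1}\mathbb P_n\psi_u^0=\theta_u+n^{-1/2}\mathbb G_n\bar\psi_u .
$$

Lemma C.1(b), applied to $\mathcal F_0$, shows that $\mathbb P_n\psi_u^0$ and $\bar\theta_u-\theta_u$ are $O_P(n^{-1/2})$. The linearization to be proved is $\hat\theta_u-\bar\theta_u=o_P(n^{-1/2})$.

*Step 1. (Sampling error.)* Take $\lambda=v_n/(\sqrt n\,\delta_n)$. The second condition in (3.3) gives

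$$
\lambda\tau_n^\alpha\le\frac{\delta_n}{\sqrt n},\qquad \lambda^q\le\frac{v_n}n,\qquad\text{and hence}\qquad \lambda^{q-1}\le\frac{v_n}{n\lambda}=\frac{\delta_n}{\sqrt n}.
$$

In particular $\lambda\to0$. By (A1) and $a_n\ge n$, Lemma B.1(i) applies to $\mathcal F_1-\mathcal F_0$, with envelope $2F_0$ and $v_n\le v\lesssim v_n$. It yields $\mathrm ER\lesssim\delta_n/\sqrt n$.

Let $f$ be a coordinate of $\psi_u(\theta,h)-\psi_u^0$, where $h\in\mathcal H_{un}$. Assumption 3.2(a) and $\alpha\le2$ give $Pf^2\lesssim r^\alpha+\tau_n^\alpha$, while the envelope gives $Pf^2\lesssim1$. Since $\alpha\ge1$, we obtain $Pf^2\lesssim(r\wedge1)+\tau_n^\alpha$. Therefore, for all $\theta\in\Theta_u$,

$$
\|M_u(\theta)-\mathbb P_n\psi_u^0-P\psi_u(\theta,\hat h_u)\|\lesssim\lambda(r\wedge1)+o_P(n^{-1/2}). \tag{D.1}
$$

Here $P$ integrates over $W$ with $\hat h_u$ held fixed.

*Step 2. (Population moments.)* Let $h\in\mathcal H_{un}$, and note that $P\psi_u(\theta,h)=\mathrm E\mu_u(Z_u,\theta,h(Z_u))$. The mean value theorem in $t$, the Cauchy–Schwarz inequality and Assumption 3.2(c) give

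$$
\|P\psi_u(\theta,h)-P\psi_u(\theta,h_u)\|\lesssim\tau_n .
$$

Combining this with (D.1) and Assumption 3.1(iv), we get

$$
r\wedge1\lesssim\|M_u(\theta)\|+o_P(1)\qquad\text{for all }\theta\in\Theta_u. \tag{D.2}
$$

If $r<c$, the segment from $(\theta_u,h_u(Z_u))$ to $(\theta,h(Z_u))$ lies in the domain of $\mu_u(Z_u,\cdot)$. Expand to second order along it and take expectations. The constant term is $P\psi_u^0=0$. The linear term in $h-h_u$ vanishes by (3.2). The linear term in $\theta$ is $J_u(\theta-\theta_u)$, since Assumption 3.2(c) permits differentiation under the expectation. By Assumption 3.2(d),

$$
\|P\psi_u(\theta,h)-J_u(\theta-\theta_u)\|\lesssim r^2+\tau_n^2 .
$$

Now $\tau_n^2=o(n^{-1/2})$ and $\mathbb P_n\psi_u^0+J_u(\theta-\theta_u)=J_u(\theta-\bar\theta_u)$. So (D.1) becomes

$$
\|M_u(\theta)-J_u(\theta-\bar\theta_u)\|\lesssim(\lambda+r)r+o_P(n^{-1/2})\qquad\text{for }r<c. \tag{D.3}
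$$

*Step 3. (Linearization.)* With probability tending to one, $\|\bar\theta_u-\theta_u\|<c$ for all $u$, so that $\bar\theta_u\in\Theta_u$. Evaluating (D.3) at $\bar\theta_u$ gives $M_u(\bar\theta_u)=o_P(n^{-1/2})$. By (3.1), also $M_u(\hat\theta_u)=o_P(n^{-1/2})$. Then (D.2) gives $\hat\theta_u-\theta_u=o_P(1)$, and we may evaluate (D.3) at $\hat\theta_u$:

$$
\|\hat\theta_u-\bar\theta_u\|\le o_P(1)\|\hat\theta_u-\theta_u\|+o_P(n^{-1/2})\le o_P(1)\|\hat\theta_u-\bar\theta_u\|+o_P(n^{-1/2}).
$$

The last inequality uses $\bar\theta_u-\theta_u=O_P(n^{-1/2})$. Moving the first term on the right to the left proves the linearization.

*Step 4. (The limit.)* Define a linear map $L:\ell^\infty(\mathcal F_0)\to\ell^\infty(\mathcal U)^{d_\theta}$ by

$$
(Lz)(u)=-J_u^{-1}\big(z(\psi_{uj}^0)\big)_{j\le d_\theta}.
$$

Its norm is $\lesssim1$, and it sends $\mathbb G_n$ to $(\mathbb G_n\bar\psi_u)_u$ and $\mathbb G_P$ to $Z_P$. Lemma C.1(b) therefore gives the uniform weak convergence.

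Finally, $J_{\bar u}^{-1}-J_u^{-1}=J_u^{-1}(J_u-J_{\bar u})J_{\bar u}^{-1}$, so

$$
\|Z_P(u)-Z_P(\bar u)\|\lesssim\|\mathbb G_P\psi_u^0-\mathbb G_P\psi_{\bar u}^0\|+\|J_u-J_{\bar u}\|\,\|\mathbb G_P\|_{\mathcal F_0}.
$$

Uniform continuity and (2.1) follow from Lemma C.1(a) and Assumption 3.2(b). ∎

## Appendix E. Proof of Theorem 2.1

Put $v=s\log(p\vee n)$, so that $v/n=o(n^{-1/2})$. We work on the event in Assumption 2.2. All bounds are uniform in $V$ and $z$.

*Step 1. (Covering numbers.)* Let $T$ be a fixed bounded, continuous, monotone function, let $b_A$ be either of the two regressor vectors, and let $k\lesssim s$. We claim that $\{T(b_A'\beta):\|\beta\|_0\le k\}$ can be approximated to within $n^{-2}$ at all sample points by $e^{O(v)}$ functions.

Choose $O(n^2)$ thresholds $t_l$ that cut the line into intervals on which $T$ varies by at most $n^{-2}$. Fix one of at most $(2p)^k$ sets of coordinates containing the support of $\beta$. The signs of the $O(n^3)$ affine functions $b_{A,i}'\beta-t_l$ determine all the fitted values to within $n^{-2}$. The maximal number $a(N,k)$ of sign patterns of $N$ affine functions on $\mathbb R^k$ satisfies $a(N,k)\le a(N-1,k)+2a(N-1,k-1)$. By induction it is at most $(2N+1)^k$, which proves the claim.

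The class of all $V$ has type $(O(1),e)$ with a constant envelope. So does the class of all $g_V(z,\cdot)$. Indeed, given $Q$, let $\tilde Q=\int P(\cdot\mid Z=z,X=x)\,dQ(x)$. Jensen's inequality gives $\|g_V(z,\cdot)-g_{V'}(z,\cdot)\|_{Q,2}\le\|V-V'\|_{\tilde Q,2}$, and (A2) applies to $\tilde Q$.

*Step 2. (Population rates.)* Let $T$ be clipping to $[-1,1]$, and consider the functions $f=T(b_A'\beta)^2$ with $\|\beta\|_0\le(C+1)s$. They satisfy $Pf^2\le Pf$. By Step 1, Lemma B.1(ii) applies with $\lambda=1/4$ and gives

$$
Pf\le2\mathbb P_nf+O_P(v/n)
$$

simultaneously for all of them. Take $\beta=\bar\beta_A-\beta_A$. Then $|b_A'\beta|\le\delta_n$, so the clipping is inactive for large $n$. The links are 1-Lipschitz, so Assumption 2.2 and overlap yield

$$
\|(\hat g_V-g_V)(z,X)\|_{P,2}^2+\|(\hat m_Z-m_Z)(z,X)\|_{P,2}^2=o_P(n^{-1/2}). \tag{E.1}
$$

Both errors are also at most $2\delta_n$ pointwise. For large $n$, we may therefore clip $\hat g_V$ to $[-2C,2C]$ and $\hat m_Z$ to $[c/2,1-c/2]$ without changing them.

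*Step 3. (Linearization.)* Consider $f=\chi_{V,z}(g,m)-\chi_{V,z}(g_V,m_Z)$, where $g$ and $m$ range over the clipped fits with at most $Cs$ nonzero coefficients. These functions are bounded, and they are Lipschitz in the values of $V$, $g_V$, $g$ and $m$. By Step 1 and Lemma B.1(ii) with a constant $\lambda$,

$$
|(\mathbb P_n-P)f|\lesssim Pf^2+O_P(v/n).
$$

Pointwise, $|f|\lesssim|g-g_V|+|m-m_Z|$, with all functions evaluated at $(z,X)$. Conditioning on $X$ gives

$$
Pf=\mathrm E\big[(m_Z/m-1)(g_V-g)\big].
$$

At $(g,m)=(\hat g_V,\hat m_Z)$, both $Pf^2$ and $Pf$ are $o_P(n^{-1/2})$ by (E.1). Hence $\mathbb P_nf=o_P(n^{-1/2})$, which is the linearization.

*Step 4. (The limit.)* The coordinates of $\chi_u$ are bounded and Lipschitz in $V$ and $g_V$. By Step 1 they form a class of type $(O(1),e)$. Overlap and Jensen's inequality give $P\|\chi_u-\chi_{\bar u}\|^2\lesssim P(Y_u-Y_{\bar u})^2$. Lemma C.1 now gives the remaining claims. ∎

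## Appendix F. Proof of Corollary 3.1

Write $\mathbb G_n^*f=\sqrt n\,\mathbb P_n(\xi f)$. Multiplying a class by $\xi$ and its envelope by $|\xi|$ preserves its type, as one sees by reweighting $Q$ by $\xi^2$. It also preserves second moments and, up to a constant, the $q$th moment of the envelope. Each $\xi f$ has mean zero.

Step 1 of Appendix D therefore applies to $\xi(\mathcal F_1-\mathcal F_0)$. Together with Theorem 3.1, it gives

$$
\sup_u\|\mathbb G_n^*\{\psi_u(\hat\theta_u,\hat h_u)-\psi_u^0\}\|\lesssim\lambda\sqrt n\sup_u\|\hat\theta_u-\theta_u\|+o_P(1)=o_P(1). \tag{F.1}
$$

For the same reason, (C.1) holds for $\mathbb G_n^*$ on $\mathcal F_0$.

The members of $\mathcal F_0$ have mean zero, so on the net of Appendix C we have $\mathbb G_n^*=n^{-1/2}\sum_i\xi_ix_i$. Condition on the data and replace the $\xi_i$ by standard normal variables, as in Step 3 there. The error is $\lesssim n^{-1/8}(\sqrt k+\mathbb P_n\|x\|^3)=o_P(1)$. The resulting law is $N(0,\hat\Sigma)$, where $\hat\Sigma=\mathbb P_nxx'$.

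Let $\Sigma=Pxx'$, and let $t$ be the operator norm of $\hat\Sigma-\Sigma$. Since $q\ge4$, $\mathrm Et\lesssim k/\sqrt n$. Each of $N(0,\hat\Sigma)$ and $N(0,\Sigma)$ becomes $N(0,\Sigma+tI)$ after adding an independent normal vector with covariance at most $2tI$. Their distance is thus $\lesssim\sqrt{kt}=o_P(1)$.

Hence the conditional law of $\mathbb G_n^*$ is within $o_P(1)$ of the law of $\mathbb G_P$, and $\|\mathbb G_n^*\|_{\mathcal F_0}=O_P(1)$. By (F.1) and the consistency of $\hat J_u$, we have $\hat Z_n^*=L\mathbb G_n^*+o_P(1)$. Markov's inequality, applied to $\mathrm E[\|\hat Z_n^*-L\mathbb G_n^*\|\wedge1\mid\text{data}]$, completes the proof. ∎
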